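\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Row}{\mathcal{R}}
\newcommand{\Pa}{\mathcal{P}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Exact Dimension Threshold for Unsupervised Learning\\ From Any Family of Incomplete Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal model can sometimes be learned without ground truth when the training data come from several incomplete operators. Tachella, Chen and Davies proved that $G$ generic operators with $m>k+n/G$ rows suffice for a $k$-dimensional model in $\R^n$, and left constrained operators, such as masks, open. We determine the exact threshold for every operator family. To each family we attach a number $\omega$, computed from the ranks of its subfamilies. Every piecewise smooth model of dimension $k<\omega$, and every distribution on it, is identified in almost every basis. Both statements fail for $k\ge\omega$, and for $k>\omega$ the first fails for every smooth manifold. For generic operators the condition reads $m>k+(n-k)/G$. We prove this bound for fractal models as well, and show that explicit masks attain it. Finally, a generic nonlinear model of dimension $k<\omega$ is identified even when the operators are unknown, up to an unavoidable change of basis.
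\end{abstract}

\section{Introduction}
In many imaging systems, the only data available for training are measurements
\begin{equation}
y_i=A_{g_i}x_i,\qquad g_i\in[G]=\{1,\dots,G\},
\end{equation}
where $A_1,\dots,A_G\in\R^{m\times n}$ with $m<n$, and the signals $x_i$ are drawn from a distribution $\mu$ on a set $\X\subset\R^n$. Each signal is measured once. Even with unlimited data, the learner therefore sees only the measurement sets $A_g\X$ and the measurement distributions $(A_g)_\#\mu$, with no correspondence between different operators.

Tachella, Chen and Davies~\cite{tcd22} showed that this can be enough. By their main theorem, a model of box-counting dimension $k$ is recovered from its measurement sets for almost every family of operators, provided that
\begin{equation}\label{eq:old}
m>k+n/G.
\end{equation}
The operators used in practice, such as inpainting masks and subsampled transforms, form a set of measure zero, so the theorem does not apply to them. For such operators the numbers $m$, $n$ and $G$ cannot decide the matter, since the rows may be arranged well or badly. This leads to two questions.

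\begin{description}
\item[Q1. Prescribed operators] Given one specific family $A_1,\dots,A_G$, up to which dimension can it identify signal models?
\item[Q2. Unknown operators] Does the learner need to know the operators at all?
\end{description}

Some general position assumption is needed in \textbf{Q1}, because even a two-point model can be aligned with the nullspaces in an ambiguous way. We keep the operators and the shape of the model arbitrary, and only take the \emph{basis} to be generic: we study $M\X$ for almost every invertible $M\in\R^{n\times n}$. For sparse signals, this means a generic dictionary. Our contributions are the following.

\begin{itemize}
\item We answer \textbf{Q1} with a single number, the overlap $\omega(A)$ defined in~\eqref{eq:omega}. All piecewise smooth $k$-dimensional models are identified in almost every basis if and only if $k<\omega(A)$. The same threshold is exact for distributions (Proposition~\ref{prop:nec} and Theorem~\ref{thm:main}).
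\item For generic operators and closed models of box-counting dimension $k$, we replace~\eqref{eq:old} by $m>k+(n-k)/G$, and obtain uniqueness of $\mu$ among all probability distributions (Theorem~\ref{thm:generic}). For integer $k$, no family does better, and sliding-window masks do equally well in a generic basis (Proposition~\ref{prop:omega}).
\item We answer \textbf{Q2} for generic nonlinear models. When $k<\omega(A)$, the measurement distributions determine both the signal distribution and the operators, up to a common change of basis. This holds for all such families simultaneously (Theorem~\ref{thm:blind}).
\end{itemize}

\subsection{Related Work}

\paragraph{Learning From Multiple Operators}
The bound~\eqref{eq:old} appears in~\cite{tcd22} and in its journal extension~\cite{tcd23}, and the area is surveyed in~\cite{td26}. To our knowledge it is the best published condition for general low-dimensional models. Its proof uses the covering method of Sauer, Yorke and Casdagli~\cite{syc}, which we also use for Theorems~\ref{thm:generic} and~\ref{thm:blind}. Finitely supported distributions under random one-dimensional projections are treated in~\cite{tfd}.

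\paragraph{Subspace Models}
Pimentel-Alarc\'on, Boston and Nowak~\cite{pbn} characterized the masks that identify a generic subspace, and unions of generic subspaces are studied in~\cite{pn}. The expression $k+(n-k)/G$ already arises in that setting. For arbitrary operators, the case of a single generic subspace follows from a formula of Lov\'asz~\cite{lovasz} and its extension by Raz and Wigderson~\cite{rw}. In our notation the condition is $k\le\omega(A)$. We show that the strict inequality governs all piecewise smooth models and their distributions. The expression defining $\omega$ is also known in information theory, with entropies in place of ranks, as multivariate mutual information~\cite{chan}.

\paragraph{Generic Projections and Tomography}
Our main proof uses a transversality lemma of Mather~\cite{mather}; see also~\cite{ichiki}. Lemma~\ref{lem:indep} can be read as a version, for several prescribed operators, of his result that generic projections have normal crossings. Our counterexamples adapt the switching constructions of discrete tomography; see, for example,~\cite{gg}.

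\paragraph{Unknown Operators}
Uniqueness with unknown operators has been studied for tomography with unknown angles~\cite{bb}, and for unpaired linear mixtures under independence assumptions on the sources~\cite{sturma,timilsina}. Theorem~\ref{thm:blind} relies on low dimension instead.

\section{Model Identification Preliminaries}\label{sec:prelim}

Write $A=(A_1,\dots,A_G)$. For nonempty $B\subseteq[G]$, let $A_B$ be the matrix obtained by stacking the $A_g$ with $g\in B$. We denote its rank by $r(B)$, its row space by $\Row_B$ and its nullspace by $\Nul_B$. The family is \emph{admissible} if every $A_g$ has rank $m$ and $r([G])=n$. The second requirement is the necessary condition of~\cite{tcd22}: without it, a model can be translated along $\Nul_{[G]}$ unnoticed. Throughout, ``almost every'' refers to Lebesgue measure, ``smooth'' means $C^\infty$, and distributions are Borel probability measures. Signal sets are supports of distributions, so we take them to be closed.

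We say that $A$ \emph{identifies a distribution} $\mu$ if no other distribution on $\R^n$ has the same $G$ measurement distributions. We say that $A$ \emph{identifies a set} $\X$ if every closed set with the same $G$ measurement sets contains $\X$. In that case $\X$ is recovered from the data as the smallest closed set that fits them. Note that $A$ identifies $M\X$, or $M_\#\mu$, exactly when $AM=(A_1M,\dots,A_GM)$ identifies $\X$, or $\mu$.

The estimate used in~\cite{tcd22} is the largest set that fits the data,
\begin{equation}
\hat\X=\{v\in\R^n:\ A_gv\in A_g\X\text{ for all }g\},
\end{equation}
and~\eqref{eq:old} ensures that $\hat\X=\X$. Recovery remains possible when $\hat\X$ has spurious points, as long as they can be discarded. Call $x\in\hat\X$ \emph{pinned} if it is the only $v\in\hat\X$ with $A_1v=A_1x$. This property can be read from the data, and a pinned point belongs to every set that fits the data. So if the pinned points are dense in $\X$, then $\X$ is identified and equals their closure. This is the recovery rule behind our results on sets.

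\section{How Much Do the Operators Overlap?}

We define the \emph{overlap} of an admissible family as
\begin{equation}\label{eq:omega}
\omega(A)=\min_{\Pa}\ \frac{\sum_{B\in\Pa}r(B)-n}{|\Pa|-1},
\end{equation}
where $\Pa$ ranges over the partitions of $[G]$ into at least two blocks. Thus $k<\omega(A)$ means that
\begin{equation}\label{eq:part}
\sum_{B\in\Pa}\bigl(r(B)-k\bigr)>n-k\qquad\text{for every such }\Pa.
\end{equation}
To interpret~\eqref{eq:omega}, suppose that each block of operators measures a different signal. The numerator counts the linear equations that these measurements must satisfy in order to look like those of a single vector. The denominator counts the signals that are free to move once one of them is fixed.

For integer $k$, the condition $k<\omega(A)$ is equivalent to $c\le\omega(A)$ with $c=k+1/G$. It can therefore be tested in polynomial time by the algorithm of~\cite[Theorem 1.6]{rw}, which minimizes $\sum_{B\in\Pa}(r(B)-c)$ over all partitions.

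\begin{proposition}\label{prop:omega}
Let $m<n\le Gm$.
\begin{enumerate}
\item[(a)] Every admissible family has $\omega(A)\le(Gm-n)/(G-1)<m$, and almost every family attains the first bound. For such a family, $k<\omega(A)$ is equivalent to
\begin{equation}\label{eq:new}
m>k+(n-k)/G.
\end{equation}
\item[(b)] Let $k\ge1$ be an integer satisfying~\eqref{eq:new}, and put $d=m-k$. If $A_g$ is the mask that keeps the coordinates $(g-1)d+1,\dots,(g-1)d+m$ modulo $n$, then $A$ is admissible and $\omega(A)>k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The partition into singletons gives the upper bound. Let $s=(n-m)/(G-1)\le m$. Almost every family has $r(B)=\min(n,|B|m)\ge m+(|B|-1)s$ for all $B$. A partition into $p$ blocks then has $\sum_Br(B)\ge pm+(G-p)s=n+(p-1)(m-s)$, and $m-s=(Gm-n)/(G-1)$.

(b) We have $d\ge1$. Let $G_0$ be the least integer with $k+G_0d>n$. Then $2\le G_0\le G$, and $e=k+G_0d-n$ lies in $[1,d]$. The first $G_0$ windows cover all coordinates.

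Partition $[G_0]$ into at least two blocks. Before reduction modulo $n$, the windows of a block $B$ cover at least $k+|B|d$ integers, and at least one more if $B$ is not an interval. The reduction identifies $i$ with $n+i$ for $1\le i\le e$. It only affects a block containing both $1$ and $G_0$. Such a block loses $e$ coordinates and is not an interval. Hence $\sum_B(r(B)-k)\ge G_0d+1-e=n-k+1$.

Now take a partition of $[G]$ into at least two blocks. All terms in~\eqref{eq:part} are positive. If the partition splits $[G_0]$, the bound just proved gives~\eqref{eq:part}. Otherwise one term already equals $n-k$.
\end{proof}

\section{Identification of Low-Dimensional Models}

We consider two classes of nonempty closed signal sets.
\begin{enumerate}
\item[\textbf{A1}] $\X$ is a countable union of bounded sets of upper box-counting dimension at most $k$.
\item[\textbf{A2}] $k$ is an integer, and $\X$ is covered by countably many images of smooth maps defined on open subsets of $\R^k$.
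\end{enumerate}
Class \textbf{A1} contains the closures of the bounded and conic models of~\cite{tcd22}. We call its subclass \textbf{A2} \emph{piecewise smooth}. It contains manifolds, unions of subspaces, sparse and low-rank models, and the images of compact latent sets under networks with ReLU or smooth activations. A small example shows the role of the overlap.

\paragraph{Learning two lines}
In $\R^3$, let $A_1$ keep coordinates $1,2$ and let $A_2$ keep coordinates $1,3$. Here $\omega(A)=1$. The line spanned by $(1,a,b)$ is identified, since $A_1$ reveals $a$ and $A_2$ reveals $b$. However, the two lines spanned by $(1,a,b)$ and $(1,a',b')$ give the same data as those spanned by $(1,a,b')$ and $(1,a',b)$. Adding the mask that keeps coordinates $2,3$ raises the overlap to $3/2$. By Theorem~\ref{thm:main} below, these three masks identify every piecewise smooth curve in almost every basis, although~\eqref{eq:old} fails.

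\medskip
Ambiguity at $k\ge\omega(A)$ occurs for every family, and it persists when the learner sees distributions instead of sets.

\begin{proposition}\label{prop:nec}
Let $A$ be admissible and let $1\le k<n$ be an integer.
\begin{enumerate}
\item[(a)] Let $k>\omega(A)$, and let $\X$ be any $k$-dimensional smooth submanifold that is closed in $\R^n$. For almost every $M$, some submanifold diffeomorphic to $M\X$ has the same measurement sets as $M\X$ and does not contain it.
\item[(b)] Let $k=\omega(A)$, and let $\X$ be a union of two $k$-dimensional subspaces whose intersection has dimension $\max(0,2k-n)$. For almost every $M$, a different union of two $k$-dimensional subspaces has the same measurement sets as $M\X$.
\item[(c)] Let $k\ge\omega(A)$, and let $\mu$ be the distribution on $\R^k\times\Z^{n-k}$ with density proportional to $(1+\|x\|)^{-n-1}$. For almost every $M$, the family $A$ does not identify $M_\#\mu$.
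\end{enumerate}
\end{proposition}

Our main theorem shows that there is no other obstruction.

\begin{theorem}\label{thm:main}
Let $A$ be any admissible family, let $\X$ satisfy \textup{\textbf{A2}}, and let $\mu$ be a distribution on $\X$.
\begin{enumerate}
\item[(a)] If $k<\omega(A)$, then $A$ identifies $M\X$ and $M_\#\mu$ for almost every $M\in\R^{n\times n}$.
\item[(b)] If $\sum_{B\in\Pa}(r(B)-k)>n$ for every partition $\Pa$ whose blocks all have rank less than $n$, then $\widehat{M\X}=M\X$ for almost every $M$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{sec:proofs}. Together they make $k<\omega(A)$ necessary and sufficient for the class \textbf{A2}. Part (b) of the theorem extends the precise conclusion of~\cite{tcd22} to prescribed operators. For a generic family, the partitions in (b) have $\sum_Br(B)=Gm$, so its hypothesis follows from~\eqref{eq:old}.

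The count of equations after~\eqref{eq:part} does not prove the theorem. The signals involved can be affinely dependent, as happens in a union of subspaces, and the equations then need not be independent as conditions on $M$. We instead perturb $M$ by rank-one matrices. This shows that the normal directions seen by different blocks lie in different eigenspaces of a single $n\times n$ matrix, so their dimensions add up to at most $n$.

When the operators themselves are generic, smoothness can be dropped.

\begin{theorem}\label{thm:generic}
Let $\X$ satisfy \textup{\textbf{A1}}, and let $\mu$ be a distribution on $\X$. If $m>k+(n-k)/G$, then almost every family $A_1,\dots,A_G\in\R^{m\times n}$ identifies $\X$ and $\mu$.
\end{theorem}

In~\cite{tcd22}, the passage from $\X$ to $\mu$ uses the further condition $m>2k$, which is not needed here. For integers $1\le k<n$, the bound of Theorem~\ref{thm:generic} is optimal. Indeed, if it fails, every admissible family has $\omega(A)\le k$. By Fubini's theorem, a model identified by almost every family is identified by $AM$ for almost every $A$ and $M$. The models of Proposition~\ref{prop:nec} do not have this property.

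\paragraph{Operators of Different Sizes}
The definition of $\omega$ and the proof of Theorem~\ref{thm:main} do not use that the operators have equal rank. Proposition~\ref{prop:nec} also holds for unequal ranks, with the same proof, provided that every rank exceeds $k$.

\paragraph{Noisy Measurements}
Suppose that the measurements carry independent additive noise whose characteristic function is known and never vanishes. As observed in~\cite{tcd22}, dividing characteristic functions recovers each $(A_g)_\#\mu$. All our statements about distributions therefore hold with such noise.

\section{Identification With Unknown Operators}

If the operators are unknown, the pairs $(A,\mu)$ and $(AQ,Q^{-1}_\#\mu)$ give the same data for every invertible $Q$. We show that this is typically the only ambiguity. A generic basis cannot help here, since it is absorbed by $Q$. Following the notion of prevalence in~\cite{syc}, we apply a generic polynomial deformation to the model, which may be arbitrarily close to the identity on the model.

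\begin{theorem}\label{thm:blind}
Let $\lambda$ be a distribution without atoms on a compact set $K\subset\R^n$ of upper box-counting dimension at most $k$. There is an integer $D=D(k,m,n,G)\ge1$ such that, for almost every polynomial map $\Phi:\R^n\to\R^n$ of degree at most $D$, the distribution $\mu=\Phi_\#\lambda$ has the following property.

Let $A$ be any admissible family with $\omega(A)>k$. If matrices $A'_1,\dots,A'_G\in\R^{m\times n}$ and a distribution $\nu$ on $\R^n$ satisfy $(A'_g)_\#\nu=(A_g)_\#\mu$ for all $g$, then there is an invertible $Q$ with
\[
A'_g=A_gQ\quad\text{for all }g,\qquad Q_\#\nu=\mu.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Taking $A'=A$ forces $Q=I$. Hence a generic, possibly fractal, distribution of dimension $k$ is identified by \emph{every} family with $\omega(A)>k$, even one chosen after the distribution.

\section{Limitations}
For prescribed operators, a generic basis is shown to suffice only for piecewise smooth models. For fractal models we need generic operators or a polynomial deformation, and we do not know whether this is necessary. Optimality is proved only for integer $k$, and the distribution in Proposition~\ref{prop:nec}(c) has unbounded support. Our results do not certify any particular basis. They concern exact identification, and give no rates, sample sizes or guarantees for approximately low-dimensional models.

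\section{Conclusions}
The overlap $\omega(A)$ is the exact dimension threshold for learning piecewise smooth models and their distributions, in a generic basis, from a given family of incomplete operators. Generic operators maximize it, which gives the optimal condition $m>k+(n-k)/G$, and simple masks meet the same condition. Since the test $k<\omega(A)$ involves only ranks, it can be applied to an acquisition protocol before any data are collected.

\begin{thebibliography}{99}
\bibitem{tcd22} J.~Tachella, D.~Chen and M.~Davies. Unsupervised learning from incomplete measurements for inverse problems. \emph{NeurIPS}, 2022. arXiv:2201.12151.
\bibitem{tcd23} J.~Tachella, D.~Chen and M.~Davies. Sensing theorems for unsupervised learning in linear inverse problems. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2203.12513.
\bibitem{td26} J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
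\bibitem{syc} T.~Sauer, J.~A.~Yorke and M.~Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.
\bibitem{tfd} E.~Tanguy, R.~Flamary and J.~Delon. Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. \emph{C. R. Math.} 362, 2024.
\bibitem{pbn} D.~Pimentel-Alarc\'on, N.~Boston and R.~Nowak. Deterministic conditions for subspace identifiability from incomplete sampling. \emph{ISIT}, 2015. arXiv:1410.0633.
\bibitem{pn} D.~Pimentel-Alarc\'on and R.~Nowak. The information-theoretic requirements of subspace clustering with missing data. \emph{ICML}, 2016.
\bibitem{lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.
\bibitem{rw} O.~E.~Raz and A.~Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. arXiv:1901.09423, 2019.
\bibitem{chan} C.~Chan, A.~Al-Bashabsheh, J.~Ebrahimi, T.~Kaced and T.~Liu. Multivariate mutual information inspired by secret-key agreement. \emph{Proc. IEEE} 103, 2015.
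\bibitem{mather} J.~N.~Mather. Generic projections. \emph{Ann. of Math.} 98, 1973.
\bibitem{ichiki} S.~Ichiki. Characterization of generic transversality. arXiv:1803.07754, 2018.
\bibitem{gg} R.~J.~Gardner and P.~Gritzmann. Discrete tomography: determination of finite sets by X-rays. \emph{Trans. Amer. Math. Soc.} 349, 1997.
\bibitem{bb} S.~Basu and Y.~Bresler. Uniqueness of tomography with unknown view angles. \emph{IEEE Trans. Image Process.} 9, 2000.
\bibitem{sturma} N.~Sturma, C.~Squires, M.~Drton and C.~Uhler. Unpaired multi-domain causal representation learning. \emph{NeurIPS}, 2023.
\bibitem{timilsina} S.~Timilsina, S.~Shrestha and X.~Fu. Identifiable shared component analysis of unpaired multimodal mixtures. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Sufficiency for Prescribed Operators}

We need three lemmas. The first reduces identification to a statement about one point at a time.

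\begin{lemma}\label{lem:pin}
Let $\X$ be closed, let $\mu$ be a distribution on $\X$, and let the family $A(\theta)$ depend continuously on $\theta$ in an open subset of a Euclidean space. Suppose that each fixed $x\in\X$ is pinned for almost every $\theta$. Then $A(\theta)$ identifies $\X$ and $\mu$ for almost every $\theta$.
\end{lemma}

\begin{proof}
For almost every $\theta$, all points of a fixed countable dense subset of $\X$ are pinned. Then $\X$ is identified, as noted in Section~\ref{sec:prelim}.

A point $x\in\X$ is not pinned exactly when there are $v\ne x$ and $x_1,\dots,x_G\in\X$ with $x_1=x$ and $A_gv=A_gx_g$ for all $g$. The set of such pairs $(\theta,x)$ is a projection of a $\sigma$-compact set, so it is Borel. By Fubini's theorem, for almost every $\theta$ there is a $\sigma$-compact set $S$ of pinned points with $\mu(S)=1$.

Let $\nu$ have the same measurement distributions as $\mu$. The sets $A_g\X$ and $A_1S$ are $\sigma$-compact and have full measure for the respective measurement distributions. So $\nu$-almost every $v$ lies in $\hat\X$ and has $A_1v\in A_1S$, which forces $v\in S$. Since $A_1$ is injective on $S$, every compact $C\subseteq S$ satisfies
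\[
\nu(C)=\nu(A_1^{-1}A_1C)=\mu(A_1^{-1}A_1C)=\mu(C).
\]
Thus $\nu=\mu$.
\end{proof}

The second is a form of Mather's lemma~\cite{mather,ichiki}. We include its short proof.

\begin{lemma}\label{lem:mather}
Let $F(\alpha,z)$ be a smooth map from an open subset of $\R^a\times\R^b$ to $\R^c$. For almost every $\alpha$, we have $\range D_\alpha F\subseteq\range D_zF$ at every $z$ with $F(\alpha,z)=0$.
\end{lemma}

\begin{proof}
For $I\subseteq[c]$, let $F_I$ consist of the components of $F$ indexed by $I$. The set $Z_I=\{F_I=0,\ \rank DF_I=|I|\}$ is a smooth manifold with tangent spaces $\ker DF_I$. By Sard's theorem, almost every $\alpha$ is a regular value of all the projections $Z_I\to\R^a$.

Take such an $\alpha$ and a zero $(\alpha,z)$ of $F$. Let $I$ index a basis of the rows of $DF$ at this point. Then $(\alpha,z)\in Z_I$ and $\ker DF_I=\ker DF$. By regularity, for every $\dot\alpha$ there is $\dot z$ with $DF(\dot\alpha,\dot z)=0$.
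\end{proof}

The third is the key step. We call subspaces \emph{independent} if their sum is direct.

\begin{lemma}\label{lem:indep}
Let $B_1,\dots,B_p$ be nonempty subsets of $[G]$, and let $\phi_1,\dots,\phi_p$ be smooth maps from open subsets of $\R^k$ to $\R^n$. Almost every $M$ has the following property. If the points $x_j=\phi_j(t_j)$ are distinct and some $v\in\R^n$ satisfies $A_{B_j}v=A_{B_j}Mx_j$ for all $j$, then the subspaces
\[
U_j=\Row_{B_j}\cap\bigl(\range MD\phi_j(t_j)\bigr)^\perp,\qquad j=1,\dots,p,
\]
are independent.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mather} to $F=\bigl(A_{B_j}(v-M\phi_j(t_j))\bigr)_{j\le p}$, with $\alpha=M$ and $z=(v,t_1,\dots,t_p)$. At a zero with distinct $x_j$, choose $\xi\in\R^n$ so that the numbers $c_j=\xi^\top x_j$ are distinct.

For $h\in\R^n$, the derivative of $F$ in the direction $\dot M=-h\xi^\top$ is $(c_jA_{B_j}h)_j$. It lies in the range of $D_zF$. So there are $\dot v$ and $\dot t_j$, which we may choose linear in $h$, with
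\[
A_{B_j}\bigl(\dot v-MD\phi_j(t_j)\dot t_j-c_jh\bigr)=0\qquad\text{for all }j.
\]
Write $\dot v=Lh$ with $L\in\R^{n\times n}$. Every $u\in U_j$ is orthogonal to $\Nul_{B_j}$ and to the range of $MD\phi_j(t_j)$. Hence $u^\top Lh=c_ju^\top h$ for all $h$, that is, $L^\top u=c_ju$. Eigenspaces of $L^\top$ with distinct eigenvalues are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Fix $x\in\X$. Almost every invertible $M$ satisfies Lemma~\ref{lem:indep} simultaneously for all partitions of $[G]$ and all choices of the $\phi_j$ among the maps in \textbf{A2} and the constant map with value $x$. This is because there are only countably many choices.

Take such an $M$, and suppose that $Mx$ is not pinned for the model $M\X$. Then $A_gv=A_gMx_g$ for all $g$, for some $v\ne Mx$ and $x_g\in\X$ with $x_1=x$. The $x_g$ are not all equal, since $A_{[G]}$ is injective. Group the indices by the value of $x_g$ into blocks $B_1,\dots,B_p$, with $1\in B_1$ and $p\ge2$. Use the constant map for $B_1$ and maps from \textbf{A2} for the other blocks. Then $\dim U_1=r(B_1)$, and $\dim U_j\ge r(B_j)-k$ for $j\ge2$. Independence gives
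\[
\sum_{j=1}^pr(B_j)-(p-1)k\le n,
\]
which contradicts $k<\omega(A)$. So $x$ is pinned for the model $\X$ and the family $AM$. Lemma~\ref{lem:pin}, with $\theta=M$, completes the proof.

(b) Take $M$ as above, using only the maps in \textbf{A2}. Let $v\in\widehat{M\X}\setminus M\X$, choose $x_g\in\X$ with $A_gv=A_gMx_g$, and group the indices in the same way. A block of rank $n$ would give $v\in M\X$, so there is none. Lemma~\ref{lem:indep} gives $\sum_j(r(B_j)-k)\le n$, contrary to the hypothesis.
\end{proof}

\subsection{Generic Operators and Unknown Operators}

We use the following version of the covering lemma of~\cite{syc}, together with the fact that upper box-counting dimension is subadditive under products.

\begin{lemma}\label{lem:cover}
Let $S$ be a countable union of bounded sets of upper box-counting dimension at most $d$. Let $F(\alpha,z)=F_0(z)+T(z)\alpha$, where $F_0$ and $T$ are polynomial in $z$. If $\rank T(z)>d$ for all $z\in S$, then for almost every $\alpha$ there is no $z\in S$ with $F(\alpha,z)=0$.
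\end{lemma}

\begin{proof}
Let $\ell=\lfloor d\rfloor+1$ and $d<d'<\ell$. By countable decomposition, we may assume that $\alpha$ lies in a ball, that $S$ is bounded with dimension at most $d$, and that the $\ell$th singular value of $T$ is bounded away from zero on $S$. Cover $S$ by $O(\epsilon^{-d'})$ balls of radius $\epsilon$ with centres $z_i\in S$. A zero in the $i$th ball implies $\|F(\alpha,z_i)\|=O(\epsilon)$, which confines $\alpha$ to a set of measure $O(\epsilon^\ell)$. The total measure is $O(\epsilon^{\ell-d'})$, which tends to zero with $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The hypothesis says that $Gm>n+(G-1)k$. Since $m<n$, it implies $m>k$. Fix $x\in\X$, and apply Lemma~\ref{lem:cover} twice with $\alpha=A$.

First take $F=A_1(v-x)$ with $v\in\X\setminus\{x\}$. The rank is $m$ and the dimension is at most $k$. Next take $F=(A_g(v-x_g))_g$ with $x_1=x$, $x_2,\dots,x_G\in\X$ and $v\notin\X$. All the vectors $v-x_g$ are nonzero, so the rank is $Gm$, while the dimension is at most $n+(G-1)k$.

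For almost every $A$, neither map has a zero, so $x$ is pinned. Lemma~\ref{lem:pin} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $\delta=\min_{1\le q<G}(\lfloor qk\rfloor+1-qk)\in(0,1]$. Choose an integer $N>2Gmn/\delta$, and let $D=NG$. Polynomial maps of degree at most $D$ take arbitrary values at any $NG$ or fewer distinct points.

Call $(t^1,\dots,t^N)\in K^N$ \emph{bad} for $\Phi$ if the system
\begin{equation}\label{eq:bad}
A'_{B_j}v^i=A_{B_j}\Phi(t^i_j),\qquad i\le N,\ j\le p,
\end{equation}
holds for some admissible $A$ with $\omega(A)>k$, some $A'$, some partition $B_1,\dots,B_p$ of $[G]$ with $p\ge2$, some vectors $v^i$, and some $Np$ distinct points $t^i_j\in K$ with $t^i_1=t^i$.

Fix $(t^1,\dots,t^N)$ and the partition. The remaining unknowns, including $A$ and $A'$, range over a set of dimension at most $2Gmn+N(n+(p-1)k)$, in the sense of Lemma~\ref{lem:cover}. The system is affine in the coefficients of $\Phi$. By interpolation, its rank is
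\[
N\sum_jr(B_j)\ge N\bigl(n+(p-1)k+\delta\bigr),
\]
because the integer $\sum_jr(B_j)-n$ exceeds $(p-1)k$. By Lemma~\ref{lem:cover}, each fixed tuple is bad only for a null set of $\Phi$.

Ranks are lower semicontinuous, so the conditions on $A$ are open, and the set of bad pairs $(\Phi,(t^i)_i)$ is $\sigma$-compact. By Fubini's theorem, for almost every $\Phi$ the bad tuples form a $\lambda^{\otimes N}$-null set. Almost every $\Phi$ also maps $n$ fixed distinct points of the support of $\lambda$ to a basis, so that the support of $\mu$ spans $\R^n$. Fix $\Phi$ with both properties.

Let $A$, $A'$ and $\nu$ be as in the statement. Draw $v\sim\nu$, and for each $g$ draw $t_g$ from the conditional law of $t\sim\lambda$ given $A_g\Phi(t)=A'_gv$. Since the measurement distributions agree, each $t_g$ has law $\lambda$, and $A'_gv=A_g\Phi(t_g)$ almost surely.

Suppose that, with positive probability, the $t_g$ are not all equal. Then grouping equal values gives some fixed partition, with $p\ge2$ and $1\in B_1$, with positive probability. Take $N$ independent copies of $(v,t_1,\dots,t_G)$. With positive probability all of them give this partition. Points from different copies are almost surely distinct, since $\lambda$ has no atoms. So the $N$ copies of $t_1$ form a bad tuple with positive probability, a contradiction.

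Hence $A'_{[G]}v=A_{[G]}\Phi(t_1)$ almost surely. The support of $\mu$ spans $\R^n$, so the range of $A'_{[G]}$ contains the $n$-dimensional range of $A_{[G]}$. As $A'_{[G]}$ has $n$ columns, $A'_{[G]}=A_{[G]}Q$ with $Q$ invertible. Then $Qv=\Phi(t_1)$ almost surely, and $Q_\#\nu=\mu$.
\end{proof}

\subsection{Necessity for Sets}

For a subspace $V$, write $U_B=\Row_B\cap V^\perp$, so that $U_B^\perp=V+\Nul_B$. Let $V=MV_0$, where $V_0$ is a fixed $k$-dimensional subspace. For almost every $M$, each $A_g$ has rank $\min(k,m)$ on $V$. If $k<m$, this gives $\dim U_B=r(B)-k>0$. If $k\ge m$, it gives $A_gV=\R^m$ and $U_{\{g\}}=0$.

\begin{lemma}\label{lem:split}
Let $\omega(A)\le k<m$. For almost every $M$, there is a partition of $[G]$ into at least two blocks whose spaces $U_B$ are independent. If $k>\omega(A)$, it can be chosen with $\sum_B\dim U_B<n-k$.
\end{lemma}

\begin{proof}
A partition attaining~\eqref{eq:omega} has $\sum_B\dim U_B\le n-k$, with strict inequality if $k>\omega(A)$. If its spaces $U_B$ span $V^\perp$, then they are independent and $k=\omega(A)$, so we are done.

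Otherwise some $v\notin V$ is orthogonal to all of them. Then $A_gv=A_gMx_g$ for some $x_g\in V_0$, which are not all equal. Group the indices by the value of $x_g$. By Lemma~\ref{lem:indep}, applied to a linear parametrization of $V_0$, the spaces $U_B$ of this new partition are independent. They are orthogonal to both $V$ and $v$, so their dimensions add up to less than $n-k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}(a)]
Fix $x_0\in\X$ with tangent space $V_0$, and write $Z=M\X$ and $x=Mx_0$. Use the partition of Lemma~\ref{lem:split} if $k<m$, and the partition into singletons if $k\ge m$. In both cases the $U_B$ are independent and $\sum_B\dim U_B<n-k$.

For a small neighbourhood $Z_0$ of $x$ in $Z$, each $S_B=A_BZ_0$ is a submanifold of $\range A_B$, and $A_B:Z_0\to S_B$ is a submersion. Indeed, this map is a diffeomorphism if $k<m$, and $S_B$ is open in $\R^m$ if $k\ge m$. The manifold $A_B^{-1}S_B$ has normal space $U_B$ at $x$. By independence, for a small ball $O$ around $x$ with $Z\cap O\subseteq Z_0$, the set
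\[
Y=O\cap\bigcap_BA_B^{-1}S_B
\]
is a submanifold of dimension greater than $k$. It is closed in $O$ and contains $Z\cap O$.

Choose a smooth vector field with compact support $C\subset O$ that is tangent to $Y$ and is not tangent to $Z$ at $x$. Let $\psi_s$ be its flow. The flow preserves $Y$ and fixes all points outside $C$, so $A_B\psi_s(Z)\subseteq A_BZ$. The map $(s,z)\mapsto(s,A_B\psi_s(z))$, from $\R\times(Z\cap O)$ to $\R\times S_B$, is a submersion along $s=0$. Its image therefore contains a neighbourhood of the compact set $\{0\}\times A_B(Z\cap C)$. Hence, for small $s$, we have $A_B\psi_s(Z)=A_BZ$ for all blocks, and so $A_g\psi_s(Z)=A_gZ$ for all $g$. Finally, $\psi_{-s}(x)\notin Z$ for small $s\ne0$, so $x\notin\psi_s(Z)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}(b)]
Here $k=\omega(A)<m$. Fix a partition $B_1,\dots,B_p$ given by Lemma~\ref{lem:split} for one subspace. Independence and $k=\omega(A)$ together give $\sum_j(r(B_j)-k)=n-k$.

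Let $\mathcal O$ be the set of $k$-dimensional subspaces $V$ on which every $A_{B_j}$ is injective and for which $\bigcap_j(V+\Nul_{B_j})=V$. It contains the subspace just used. Let $\mathcal O'$ be the set of tuples $(S_j)_j$ of $k$-dimensional subspaces $S_j\subset\range A_{B_j}$ such that $\bigcap_jA_{B_j}^{-1}S_j$ has its least possible dimension $k$ and every $A_{B_j}$ is injective on it. The map $\Psi(V)=(A_{B_j}V)_j$ is a diffeomorphism from $\mathcal O$ to $\mathcal O'$, whose inverse is this intersection. Both sets are nonempty and Zariski open, so their complements are null.

Thus, for almost every pair $(V,V')$, the tuples $\Psi(V)$ and $\Psi(V')$ differ in every component, and exchanging their first components gives two tuples in $\mathcal O'$. The two corresponding subspaces differ from $V$ and $V'$, since $p\ge2$. Their union has the same measurement sets as $V\cup V'$. The pair of subspaces forming $\X$ has an open orbit under the invertible matrices, so the conclusion holds for $M\X$ for almost every $M$.
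\end{proof}

\subsection{Necessity for Distributions}

We construct signed measures that no operator can see. For a subspace $W$ with a fixed basis, let $\Pi(W)$ be the space of polynomials on $W$ of degree less than $G$ in each coordinate. A finite set $E\subset W$ is \emph{rich} if no nonzero element of $\Pi(W)$ vanishes on $E$ and $|E|>\dim\Pi(W)$. We then regard $\Pi(W)$ as a proper subspace of $\R^E$.

\begin{lemma}\label{lem:cancel}
Let $V$ and $W$ be subspaces with $V\cap W=0$, let $E\subset W$ be rich, and let $a\in\R^E$ be orthogonal to $\Pi(W)$. There is a compactly supported finite signed measure $\sigma$ on $E+V$ such that $\sigma(w+V)=a_w$ for all $w\in E$, and $(A_g)_\#\sigma=0$ for every $g$ with $A_gW\subseteq A_gV$.
\end{lemma}

\begin{proof}
For each such $g$, choose a linear map $L_g:W\to V$ with $A_gL_gw=A_gw$. For the other $g$, put $L_g=0$. Let $\mathcal L$ be the algebra of Laplace transforms $\xi\mapsto\int e^{\xi^\top s}\,d\rho(s)$, $\xi\in V$, of compactly supported finite signed measures $\rho$ on $V$. It suffices to find $f_w\in\mathcal L$ with $f_w(0)=a_w$ and
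\begin{equation}\label{eq:laplace}
\sum_{w\in E}f_w(\xi)\,e^{\xi^\top L_gw}=0\qquad\text{for all }\xi\text{ and }g.
\end{equation}
Indeed, if $\rho_w$ has transform $f_w$, then~\eqref{eq:laplace} says that $\sum_w\delta_{L_gw}*\rho_w=0$, so $\sigma=\sum_w\delta_w*\rho_w$ has the required properties.

Write $w=\sum_{i=1}^dw(i)e_i$ in the fixed basis, and let $\eta_{g,i}=\xi^\top L_ge_i$. For $\beta\in\{0,\dots,G-1\}^d$, let $T_{\beta,w}(\xi)$ be the product over $i$ of the divided differences of $\eta\mapsto e^{w(i)\eta}$ at the nodes $\eta_{1,i},\dots,\eta_{\beta_i+1,i}$. By the Hermite--Genocchi formula, the $i$th factor equals
\[
w(i)^{\beta_i}\int\exp\Bigl(w(i)\sum_{g\le\beta_i+1}\theta_g\eta_{g,i}\Bigr)\,d\theta,
\]
where the integral is over the standard simplex of volume $1/\beta_i!$. Hence $T_{\beta,w}\in\mathcal L$ and $T_{\beta,w}(0)=w^\beta/\beta!$. By Newton's interpolation formula in each coordinate, $e^{\xi^\top L_gw}$ is a linear combination of the $T_{\beta,w}(\xi)$ with coefficients that do not depend on $w$. So~\eqref{eq:laplace} follows from the matrix equation $Tf=0$.

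The matrix $T(0)$ has full row rank because $E$ is rich, and $T(0)a=0$ by assumption. Choose columns of $T$ forming a square matrix $S$ with $\det S(0)\ne0$. Let $\iota$ denote extension by zero from these columns, so that $T\iota=S$. The vector
\[
f=\frac{(\det S)\,a-\iota\,\operatorname{adj}(S)\,Ta}{\det S(0)}
\]
has entries in $\mathcal L$, and satisfies $Tf=0$ and $f(0)=a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}(c)]
Let $V=M(\R^k\times\{0\})$ and $W=V^\perp$. The distribution $M_\#\mu$ lives on $\Lambda+V$, where $\Lambda$ is a lattice of full rank in $W$. Its density there is at least a positive multiple of $(1+\|x\|)^{-n-1}$. Put $\Lambda_R=\{w\in\Lambda:\|w\|\le R\}$.

For a finite set $\Gamma\subset W$, call $b\in\R^\Gamma$ \emph{invisible} if some compactly supported finite signed measure $\sigma$ on $\Gamma+V$ has $\sigma(w+V)=b_w$ for all $w$ and $(A_g)_\#\sigma=0$ for all $g$. The invisible vectors form a subspace $\mathcal I\subseteq\R^\Gamma$.

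\medskip\noindent\emph{Step 1: it suffices to find $\Gamma$ and a nonzero invisible $b$ that is positive on $\Gamma\setminus\Lambda$.}
Let $\tilde\sigma$ be the convolution of the corresponding $\sigma$ with the measure $e^{-\epsilon\|s\|}ds$ on $V$. It is nonzero, and $(A_g)_\#\tilde\sigma=0$ for all $g$. Since $\sigma$ has compact support, the density of $\tilde\sigma$ at $w+s$ is $e^{-\epsilon\|s\|}(b_w+O(\epsilon))$, uniformly in $s\in V$. For small $\epsilon$, this is positive when $w\in\Gamma\setminus\Lambda$. On the finitely many other planes, its absolute value is at most a constant times the density of $M_\#\mu$. So for small $\tau>0$, the measure $M_\#\mu+\tau\tilde\sigma$ is a different distribution with the same measurement distributions.

\medskip\noindent\emph{Step 2: the case $k\ge m$.}
Here $A_gV=\R^m$ for all $g$. The set $\Gamma=\Lambda_R$ is rich for large $R$, and Lemma~\ref{lem:cancel} gives a nonzero invisible vector. From now on we assume $k<m$.

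\medskip\noindent\emph{Step 3: a supply of invisible vectors.}
Take a partition $B_1,\dots,B_p$ from Lemma~\ref{lem:split}. Enlarge $U_{B_1}$ so that the $p$ independent spaces sum to $W$, and let $W=W_1\oplus\dots\oplus W_p$ be the dual decomposition. Then $W_l\ne0$, and $W_l\perp U_{B_j}$ for $j\ne l$. In other words,
\begin{equation}\label{eq:blindto}
W_l\subseteq V+\Nul_{B_j}\qquad\text{for }j\ne l.
\end{equation}
Write $w=w_1+\dots+w_p$ accordingly. Let $E_l=\{w_l:w\in\Lambda_R\}$ and $\Gamma=E_1+\dots+E_p\supseteq\Lambda_R$, so that $\R^\Gamma=\bigotimes_l\R^{E_l}$. The $l$th components of $\Lambda$ contain a lattice of full rank in $W_l$, so every $E_l$ is rich for large $R$.

We claim that $a_1\otimes\dots\otimes a_p$ is invisible whenever $a_l\perp\Pi(W_l)$ and $a_j\perp\mathbf 1$ for some $j\ne l$. By~\eqref{eq:blindto} and Lemma~\ref{lem:cancel}, there is a measure $\sigma_l$ on $E_l+V$ with masses $a_l$ that is annihilated by all $A_g$ with $g\notin B_l$. Define $\sigma_j$ by placing the mass $a_{j,w}$ at a point of $(w+V)\cap\Nul_{B_l}$, for each $w\in E_j$. Such a point exists by~\eqref{eq:blindto}. The total mass is zero, so all $A_g$ with $g\in B_l$ annihilate $\sigma_j$. For the other indices $i$, let $\sigma_i=\sum_wa_{i,w}\delta_w$. The convolution $\sigma_1*\dots*\sigma_p$ proves the claim. In particular $\mathcal I\ne0$.

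Split each $\R^{E_l}$ orthogonally into three parts: the constants, their complement in $\Pi(W_l)$, and $\Pi(W_l)^\perp$. Among the $3^p$ resulting summands of $\R^\Gamma$, the claim covers those with one factor of the third kind and another nonconstant factor. Hence every $c\in\mathcal I^\perp$ has the form
\begin{equation}\label{eq:dual}
c(w)=P(w)+\sum_lc_l(w_l),
\end{equation}
where $P$ is a polynomial on $W$ of degree at most $nG$, and $c_l\in\R^{E_l}$.

\medskip\noindent\emph{Step 4: positivity.}
Suppose that the vector required in Step 1 exists for no large $R$. Since $\mathcal I\ne0$, the set $\Gamma\setminus\Lambda$ is nonempty. The restriction of $\mathcal I$ to this set misses the open positive orthant. By separation, there is a nonzero $c\in\mathcal I^\perp$ with $c\ge0$ on $\Gamma$ and $c=0$ on $\Lambda_R$. Write $c$ as in~\eqref{eq:dual}, and define
\[
\Theta_l(w,w')=P(w-w_l+w'_l)+P(w'-w'_l+w_l)-P(w)-P(w').
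\]
For $w,w'\in\Lambda_R$, this expression is unchanged when $P$ is replaced by $c$. So $\Theta_l\ge0$ on $\Lambda_R\times\Lambda_R$.

At least one $\Theta_l$ is a nonzero polynomial. Otherwise, setting $w'=0$ shows that $P$, and hence $c$, is a sum of functions of single components. The mean of $c$ under the uniform distribution on $\Lambda_R$, which is zero, would then equal its mean under the product of the marginals of that distribution. This product charges every point of $\Gamma$, which would force $c=0$.

Normalize a nonzero $\Theta_l$, and let $R\to\infty$ along a subsequence on which $l$ is fixed and these polynomials converge. This is possible because their degrees are bounded. The limit is a nonzero polynomial $\Theta$ that is nonnegative on $\Lambda\times\Lambda$ and changes sign when $w_l$ and $w'_l$ are exchanged. Its homogeneous part of highest degree is nonnegative on $\Lambda\times\Lambda$, as we see by scaling with large integers. By homogeneity and continuity, that part is nonnegative on all of $W\times W$. It also changes sign under the exchange, so it is zero. This contradiction completes the proof.
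\end{proof}

\end{document}
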